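\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Ld}{\mathcal{L}_d}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Large-scale multiple testing with a constant fraction of contaminated observations}
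\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test the coordinates of a $d$-dimensional mean when $k$ of $n$ observations have been replaced and only a bound $\bar k$ on $k$ is known, with $\lim \bar k/n<1/2$. The coordinates have slightly more than two moments, and their dependence is limited by a H\"older-type constant $\kappa$. We show that, for false discovery control, contamination acts as a loss of sample size rather than as a bias, and we determine the loss. If $d\gg\kappa n$ and the adversary does not see the sample, the $t$-statistics of a data-driven subsample of size at least $n-k$ obey a Gaussian approximation across coordinates. If the adversary sees the sample, such an approximation is possible if and only if $\bar k=o(n)$. For $s=o(d)$ signals, with $\log d=o(n)$ and $s\log(d/s)\gg\kappa n$, the sharp minimax boundary for standardized signals is $\sqrt{2\log(d/s)/(n-k)}$ against the first adversary and $\sqrt{2\log(d/s)/(n-k-\bar k)}$ against the second. The lower bounds on the growth of $d$ and $s$ are necessary when a positive fraction is contaminated. Our procedures search over subsamples and take time exponential in~$n$.
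\end{abstract}

\section{Introduction}

Robust statistics since \cite{Huber} asks what can be learned from a sample in which some observations have been replaced by arbitrary values. In Huber's model the replacements are made without looking at the sample. Much recent work lets an adversary inspect it first, cf., e.g., \cite{DKKLMS} and \cite{LM}. We call these two adversaries \emph{oblivious} and \emph{adaptive}. In both models, contaminating a fraction $\eta$ of the observations can bias the estimate of a single mean by an amount of order at least $\eta$. This dominates the sampling error once $\eta\gg n^{-1/2}$.

\cite{KP} study many means at once. They combine coordinatewise winsorization with step-down testing, and control the familywise error rate (FWER) against an adaptive adversary under $m>2$ moments and in exponentially growing dimension $d$. Their Gaussian approximation needs the bound $\bar\eta$ on the contaminated fraction to satisfy $\sqrt{n\log d}\,\bar\eta^{1-1/m}\to0$. In particular, only $o(\sqrt n)$ observations may be contaminated. For the FWER the obstacle is real: if $\bar\eta$ is a positive constant, no procedure has non-trivial power against shrinking signals, cf.~Remark~\ref{rem:fwer}.

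Their model has a feature that coordinatewise methods do not use. The adversary replaces whole observations, so the contaminated entries lie in the \emph{same rows} in all $d$ coordinates. Choosing the rows takes at most $n$ bits, which is little if thousands of hypotheses are at stake. In the present paper we show that, if a small proportion of false discoveries is tolerated, this removes the bias altogether. Let $k$ be the number of contaminated observations and $\bar k$ its known bound, with $\lim\bar k/n<1/2$. We assume slightly more than two moments and a dependence condition with constant $\kappa$, cf.~Assumptions~\ref{ass:mom} and~\ref{ass:dep}. For Gaussian data, $\kappa$ can be taken to be the largest eigenvalue of the correlation matrix.

Our first result is a \emph{Gaussian approximation} (Theorem~\ref{thm:gauss}). Let $d\gg\kappa n$. Against an oblivious adversary, one can select at least $n-k$ observations, without knowing $k$, such that the empirical distribution of the $d$ studentized estimation errors is asymptotically standard normal and independent of the signals. The usual intervals then cover the nominal fraction of the means. The procedure of \cite{BH} does essentially as well as with an oracle that removes the contaminated observations, up to $o(d)$ decisions (Corollary~\ref{cor:BH}). Against an adaptive adversary the same holds if $\bar k=o(n)$. If $\lim\bar k/n>0$, no estimator has such an approximation against an adaptive adversary, in any dimension (Theorem~\ref{thm:imposs}).

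Our second result is the \emph{sharp minimax boundary} for $s=o(d)$ signals (Theorem~\ref{thm:boundary}). Let $\log d=o(n)$ and $s\log(d/s)\gg\kappa n$. Then the smallest standardized signal size at which the false discovery rate (FDR) can tend to zero while the power tends to one is, to first order,
\begin{equation}\label{eq:intro}
\sqrt{\frac{2\log(d/s)}{n-k}}\quad\text{(oblivious)},\qquad\qquad \sqrt{\frac{2\log(d/s)}{n-k-\bar k}}\quad\text{(adaptive)}.
\end{equation}
Thus each contaminated observation costs one observation. Against an adaptive adversary, each observation that \emph{might} be contaminated costs one more. Against an oblivious adversary, not knowing $k$ costs nothing. The procedures attaining \eqref{eq:intro} control the false discovery proportion in finite samples (Theorem~\ref{thm:fdp}). If $\lim k/n>0$, the conditions $d\gg\kappa n$ and $s\log(d/s)\gg\kappa n$ are necessary for the respective conclusions.

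Without contamination, the Gaussian boundary $\sqrt{2\log(d/s)/n}$ is known from \cite{AC}, \cite{BNST}, and \cite{ACR}. FDR control under heavy tails is treated by \cite{LS} and \cite{ZBFL}, while \cite{CSS} let an adversary perturb test statistics rather than observations. The closest results under contamination concern sparse mean estimation, cf.~\cite{DKLP} and the references there. For small contamination fractions and bounded covariance, thresholding those estimators gives the order of magnitude in \eqref{eq:intro}, but neither the boundary nor a limit distribution. For a single Gaussian mean, \cite{LG} show that a confidence interval valid for an unknown oblivious contamination fraction has length of order at least $(\log n)^{-1/2}$; cf.~\cite{DGKL} for confidence sets in high dimensions. Theorem~\ref{thm:gauss} shows that this price disappears for average coverage over many means. \cite{CHLLN} separate the two adversaries in testing a global null hypothesis.

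The idea of requiring a conclusion to survive every deletion of a few observations is that of resilience in \cite{SCV}. We combine it with simultaneous bounds on the number of false discoveries, as in \cite{BNR}, and with $p$-value weighting, as in \cite{GRW}. Formula \eqref{eq:intro} has a counterpart in coding theory, where an error costs two symbols against an omniscient adversary and one against a limited one, cf.~\cite{Singleton} and \cite{Jaggi}.

Section~\ref{sec:gauss} introduces the setting and develops the Gaussian approximation. Section~\ref{sec:sparse} treats sparse signals. The proofs are in Appendices~\ref{app:aux}--\ref{app:sparse}.

\section{Gaussian approximation under contamination}\label{sec:gauss}

\subsection{Observational setting}

Let $X_1,\dots,X_n$ be i.i.d.~random vectors in $\R^d$ with mean $\mu$, and write $[d]:=\{1,\dots,d\}$. We test
\begin{equation*}
\mathsf H_{0,j}:\mu_j=0\qquad\text{vs.}\qquad \mathsf H_{1,j}:\mu_j\neq0,\qquad j\in[d].
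\end{equation*}
With $J:=\{j:\mu_j=0\}$, the false discovery proportion of a rejection set $R\subseteq[d]$ is $\FDP(R):=|R\cap J|/\max(|R|,1)$.

\begin{assumption}\label{ass:mom}
The standard deviations $\sigma_j$ of $X_{1,j}$ are positive and finite. For fixed $m\in(2,3]$ and $b\geq2$, it holds that $\E|X_{1,j}-\mu_j|^m\le b^m\sigma_j^m$ for every $j\in[d]$.
\end{assumption}

The $\sigma_j$ are unknown. Assumption~\ref{ass:mom} is implied by the moment conditions in \cite{KP}. Unlike those authors, we also restrict the dependence between coordinates. The number $\kappa\geq1$ below may depend on $n$.

\begin{assumption}\label{ass:dep}
For all bounded measurable $f_1,\dots,f_d:\R\to[0,\infty)$,
\begin{equation*}
\E\prod_{j=1}^d f_j(X_{1,j})^{1/\kappa}\le\prod_{j=1}^d\big(\E f_j(X_{1,j})\big)^{1/\kappa}.
\end{equation*}
\end{assumption}

\begin{remark}\label{rem:dep}
By H\"older's inequality, Assumption~\ref{ass:dep} holds if the coordinates form independent blocks of size at most $\kappa$. It holds if they are functions of independent variables each of which enters at most $\kappa$ coordinates \citep{Finner}. It also holds if they are coordinatewise transformations of a Gaussian vector whose correlation matrix has largest eigenvalue at most $\kappa$ \citep[Theorem~1]{CDP}.
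\end{remark}

We observe $\tilde X_1,\dots,\tilde X_n$, where $\tilde X_i=X_i$ for all $i$ outside an unknown random set $I\subseteq[n]$ with $|I|\le\bar k$. The integer $1\le\bar k<n/2$ is known. Under \emph{adaptive} contamination nothing else is assumed, which is the model of \cite{KP}. Under \emph{oblivious} contamination, $I$ and $(\tilde X_i)_{i\in I}$ are in addition jointly independent of $(X_1,\dots,X_n)$. They may still depend on the distribution of $X_1$. The oblivious model contains Huber's model with contamination probability below $\lim \bar k/n$, up to an event of vanishing probability.

Asymptotic statements refer to the following regime. They hold uniformly over all distributions satisfying Assumptions~\ref{ass:mom} and~\ref{ass:dep} and over all contaminations of the type considered.

\begin{assumption}\label{ass:asy}
It holds that $n\to\infty$ and $\bar k/n\to\bar\eta\in[0,1/2)$.
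\end{assumption}

\begin{remark}[Why not the FWER?]\label{rem:fwer}
Let $\bar\eta>0$, $X_1\sim\Nor_d(\mu,I_d)$ and $|\mu_j|\le\bar\eta$. Setting $\mu_j$ to zero changes this distribution by at most $\bar\eta/2$ in total variation. By maximal coupling, the \emph{uncontaminated} sample is thus, with probability tending to one, an adaptive contamination of a sample satisfying $\mathsf H_{0,j}$. A procedure with FWER at most $\alpha$ therefore rejects $\mathsf H_{0,j}$ with probability at most $\alpha+o(1)$.
\end{remark}

\subsection{Subsample statistics and selection of a subsample}

Call a pair $(S,T)$ \emph{admissible} if
\begin{equation*}
T\subset S\subseteq[n],\qquad |S|\geq n-\bar k,\qquad |S\setminus T|=\bar k .
\end{equation*}
There are at most $3^n$ admissible pairs, and $|T|\geq n-2\bar k$ for each of them. Both of our procedures use the following fact: \emph{for every $S$ with $|S|\geq n-\bar k$ there is an admissible pair $(S,T)$ with $T\cap I=\emptyset$.}

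For $S\subseteq[n]$, let $\bar X_{S,j}$ and $\hat\sigma_{S,j}$ be the mean and the standard deviation (with divisor $|S|$) of $(\tilde X_{i,j})_{i\in S}$. Throughout, ratios with denominator zero are set to zero. For an admissible pair, define
\begin{equation*}
Y_{S,j}:=\frac{\sqrt{|S|}\,\bar X_{S,j}}{\hat\sigma_{S,j}},\qquad
W_{S,T,j}:=\sqrt{\frac{|S||T|}{\bar k}}\;\frac{\bar X_{T,j}-\bar X_{S,j}}{\hat\sigma_{S,j}},\qquad
V_{S,T,j}:=\frac{\hat\sigma_{T,j}}{\hat\sigma_{S,j}}.
\end{equation*}
Without contamination, the contrast $W_{S,T,j}$ is approximately standard normal and independent of the $t$-statistic $Y_{S,j}$, and $V_{S,T,j}\approx1$. We check these properties \emph{across coordinates}.

Let $\K:=[-\infty,\infty]$, and equip $\K^l$ with the metric $\max_i|\arctan x_i-\arctan y_i|$. For probability measures on $\K^l$, let $\dist(P,Q):=\sup_f|\int f\,dP-\int f\,dQ|$, the supremum being over all $1$-Lipschitz $f:\K^l\to[0,1]$. This distance metrizes weak convergence. Write $\Ld(U)$ for the empirical distribution of $U_1,\dots,U_d$, and $\delta_1$ for the point mass at one. Put
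\begin{equation*}
\Delta(S):=\max_{T:\,(S,T)\text{ admissible}}\dist\Big(\Ld(Y_S,W_{S,T},V_{S,T}),\ \Ld(Y_S)\otimes\Nor(0,1)\otimes\delta_1\Big).
\end{equation*}
In both algorithms, ties are broken in a fixed order.

\begin{algorithm}[ht]
\caption{Selection of a subsample}\label{alg:select}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde X_1,\dots,\tilde X_n$, the bound $\bar k$, and a tolerance $\eps_n>0$.
\State $\mathcal S\gets\{S\subseteq[n]:|S|\geq n-\bar k,\ \Delta(S)\le\eps_n\}$.
\State \textbf{Return:} a largest member $\hat S$ of $\mathcal S$, or $\hat S\gets[n]$ if $\mathcal S=\emptyset$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}

Denote the standardized signals and the studentized estimation errors by
\begin{equation*}
\theta_j:=\frac{\sqrt n\,\mu_j}{\sigma_j}\qquad\text{and}\qquad \hat e_j:=\frac{\sqrt{|\hat S|}\,(\bar X_{\hat S,j}-\mu_j)}{\hat\sigma_{\hat S,j}}.
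\end{equation*}

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{ass:mom}--\ref{ass:asy} hold, with $d/(\kappa n)\to\infty$ and $\bar k\to\infty$. Suppose that the contamination is oblivious, or that it is adaptive and $\bar\eta=0$. There is a sequence $r_n\to0$, depending only on $n,d,\kappa,\bar k,m,b$, such that for $r_n\le\eps_n\to0$ we have $\P(|\hat S|\geq n-|I|)\to1$ and
\begin{equation}\label{eq:gauss}
\dist\Big(\Ld(\theta,\hat e,\hat\sigma_{\hat S}/\sigma),\ \Ld(\theta)\otimes\Nor(0,1)\otimes\delta_1\Big)\to0\quad\text{in probability}.
\end{equation}
\end{theorem}

There is no upper bound on $d$ and no condition on $\mu$. The requirement $\bar k\to\infty$ is harmless, since $\bar k$ can be increased. By \eqref{eq:gauss}, the intervals $\bar X_{\hat S,j}\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_{\hat S,j}/\sqrt{|\hat S|}$ cover a fraction $1-\alpha+o_\P(1)$ of the means. The theorem makes no claim about any single coordinate.

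Algorithm~\ref{alg:select} need not find the contaminated observations, and $\hat S$ may contain many of them. The proof shows instead that obliviously contaminated observations can pass the check only by being, across coordinates, as informative as genuine ones.

Let $\hat R_q$ be the Benjamini--Hochberg rejection set at level $q$ for the $p$-values $2\Phi(-|Y_{\hat S,j}|)$. Let $R^*_q$ be its oracle version, based on $2\Phi(-|Y_{[n]\setminus I,j}|)$.

\begin{corollary}\label{cor:BH}
Under the conditions of Theorem~\ref{thm:gauss}, for all $0<q'<q<1$,
\begin{equation*}
|\hat R_q\cap J|\le q|\hat R_q|+o_\P(d)\qquad\text{and}\qquad|\hat R_q|\geq|R^*_{q'}|-o_\P(d).
\end{equation*}
\end{corollary}

Hence $\FDP(\hat R_q)\le q+o_\P(1)$ on the event that a fixed positive fraction of the hypotheses is rejected. Section~\ref{sec:sparse} covers smaller numbers of rejections.

\subsection{Necessity of the conditions}

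Call estimators $\hat\mu_j$ with standard errors $\hat\tau_j>0$ \emph{calibrated} if, uniformly and in probability, $\Ld((\hat\mu-\mu)/\hat\tau)$ converges weakly to $\Nor(0,1)$ and, for some constant $C$, the fraction of $j$ with $\hat\tau_j>C\sigma_j/\sqrt n$ tends to zero. Theorem~\ref{thm:gauss} provides calibrated estimators.

\begin{theorem}\label{thm:imposs}
Let Assumption~\ref{ass:asy} hold with $\bar\eta>0$.
\begin{enumerate}
\item[(i)] Under adaptive contamination there are no calibrated estimators, whatever $d$ and $\kappa$ are.
\item[(ii)] Under oblivious contamination there are no calibrated estimators unless $d/(\kappa n)\to\infty$.
\end{enumerate}
\end{theorem}

The proof uses only Gaussian distributions with unit variances, so heavy tails are not the obstacle.

\section{Sparse signals under contamination}\label{sec:sparse}

If only $o(d)$ hypotheses are false, the remainders in Corollary~\ref{cor:BH} are too large. We now work in the tails of the test statistics. We also allow an adaptive adversary with $\bar\eta>0$, for which Theorem~\ref{thm:imposs} rules out calibration. The procedures of this section use $\bar k$, $\kappa$, $m$ and $b$.

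\subsection{Subsample $p$-values and critical values}

For non-empty $T\subseteq[n]$, let $Z_{T,j}:=\sum_{i\in T}\tilde X_{i,j}\big/\big(\sum_{i\in T}\tilde X_{i,j}^2\big)^{1/2}$ and
\begin{equation}\label{eq:pval}
p_{T,j}:=\min\Big\{1,\inf_{1\le x\le|Z_{T,j}|}G_{|T|}(x)\Big\},\qquad
G_N(x):=8x^3\exp\Big(-\frac{x^2}{2}+\frac{3b^mx^m}{N^{m/2-1}}\Big),
\end{equation}
where $\inf\emptyset=\infty$. For fixed $T$ and uncontaminated data, $p_{T,j}$ is a valid $p$-value for $\mathsf H_{0,j}$, cf.~Lemma~\ref{lem:self}. For $v\in[d]$ and an admissible pair $(S,T)$, define
\begin{equation}\label{eq:crit}
\pi_v:=\frac{v}{ed}\,\big(2v^29^n\big)^{-\kappa/v}\qquad\text{and}\qquad D_v(S,T):=\{j\in[d]:p_{T,j}\le w_j\pi_v\}.
\end{equation}
The weights depend on the adversary that is guarded against:
\begin{equation}\label{eq:weights}
\text{adaptive: } w_j:=1;\qquad\quad
\text{oblivious: } w_j:=\frac{d\,u_j}{\sum_{l=1}^du_l},\quad u_j:=\min\Big\{\frac1{p_{S\setminus T,j}},\frac dv\Big\}.
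\end{equation}
In the first case the observations in $S\setminus T$ are discarded. In the second they are used as prior information. This is safe even if they are contaminated, because an oblivious adversary does not know which null coordinates are large in $T$.

The factor $(2v^29^n)^{-\kappa/v}$ in \eqref{eq:crit} pays for the search over subsamples. Its cost is shared among $v$ hypotheses, so it becomes negligible when $v$ is large.

\subsection{Multiple testing procedure and finite sample guarantee}

\begin{algorithm}[ht]
\caption{False discovery control under contamination}\label{alg:fdp}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tilde X_1,\dots,\tilde X_n$, $\bar k$, $\kappa$, $m$, $b$, a level $q\in(0,1)$, and the choice of weights in \eqref{eq:weights}.
\State $\mathcal R\gets\{\emptyset\}$.
\For{every admissible $(S,T)$ and every $v\in[d]$}
\State $R\gets D_v(S,T)$.
\If{$v+|R\setminus D_v(S,T')|\le q|R|$ for all $T'$ such that $(S,T')$ is admissible}
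\State add $R$ to $\mathcal R$.
\EndIf
\EndFor
\State \textbf{Return:} a largest member $\hat R$ of $\mathcal R$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:fdp} requires that, whichever $\bar k$ observations are distrusted, most discoveries survive. Winsorization reverses these quantifiers, since it distrusts in each coordinate the observations that are most extreme there.

\begin{theorem}\label{thm:fdp}
Let Assumptions~\ref{ass:mom} and~\ref{ass:dep} hold. Under adaptive or oblivious contamination, Algorithm~\ref{alg:fdp} with the corresponding weights satisfies, for all $n$, $d$, $\mu$ and $q$,
\begin{equation*}
\P\big(\FDP(\hat R)>q\big)\le3^{-n}.
\end{equation*}
\end{theorem}

\subsection{The minimax boundary}

We now distinguish the bound $\bar k$ from the amount $k$ of contamination that is present.

\begin{assumption}\label{ass:sparse}
The integers $s\geq1$ and $0\le k\le\bar k$ satisfy $L:=\log(d/s)\to\infty$ and $k/n\to\eta$. Moreover, $\log d=o(n)$ and, for a fixed $\gamma>0$,
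\begin{equation*}
\rho:=\sqrt{\frac{2L}{\gamma n}}.
\end{equation*}
\end{assumption}

Thus $\gamma n$ is the number of uncontaminated observations for which signals of size $\rho$ would lie on the Gaussian boundary.

Fix one of the two contamination models. For a procedure $\hat R$, let $\FDR(\hat R)$ be the supremum of $\E\,\FDP(\hat R)$ over all distributions satisfying Assumptions~\ref{ass:mom} and~\ref{ass:dep} and all contaminations with $|I|\le\bar k$. Let $\Pow(\hat R)$ be the infimum of $\E|\hat R\setminus J|/s$ over those of these distributions that have exactly $s$ non-zero means, each with $|\mu_j|\geq\rho\sigma_j$, and over all contaminations with $|I|\le k$. Put
\begin{equation*}
\gamma^*:=\begin{cases}1-\eta-\bar\eta&\text{under adaptive contamination},\\ 1-\eta&\text{under oblivious contamination}.\end{cases}
\end{equation*}

\begin{theorem}\label{thm:boundary}
Let Assumptions~\ref{ass:asy} and~\ref{ass:sparse} hold, and consider either contamination model.
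\begin{enumerate}
\item[(i)] If $\gamma<\gamma^*$ and $sL/(\kappa n)\to\infty$, then Algorithm~\ref{alg:fdp} satisfies $\FDR(\hat R)\le q+3^{-n}$ and $\liminf\Pow(\hat R)\geq1-q$. If $q\to0$ slowly enough, then $\FDR(\hat R)\to0$ and $\Pow(\hat R)\to1$.
\item[(ii)] If $\gamma>\gamma^*$, then every procedure satisfies $\Pow(\hat R)\le2\,\FDR(\hat R)+o(1)$.
\item[(iii)] If $\eta>0$ and $sL/(\kappa n)$ does not tend to infinity, then no procedure satisfies both $\FDR(\hat R)\to0$ and $\Pow(\hat R)\to1$, however small $\gamma$ is.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:fdp} does not use $s$, $\rho$ or $k$. The lower bounds in (ii) and (iii) apply to procedures that know them, and their proofs use only Gaussian data with unit variances. So heavy tails and unknown variances do not move the boundary. For example, if $\eta=\bar\eta=0.2$, an oblivious adversary leaves $80\%$ of the sample and an adaptive one leaves $60\%$.

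\begin{remark}\label{rem:why}
The second loss in the adaptive model arises as follows. Suppose that $n-k-\bar k$ observations are too few to locate the signals. The adversary can then find in these observations a decoy set of coordinates that looks as convincing as the true one, and can make its own $k$ observations support the decoy. The remaining $\bar k$ genuine observations support the true set. But the statistician cannot exclude that these are the contaminated ones. An oblivious adversary cannot find the decoy.
\end{remark}

\section{Conclusion}

For weakly dependent coordinates and sufficiently many hypotheses or signals, false discovery control at the $n^{-1/2}$ scale survives any contamination fraction below one half. An oblivious adversary then does no more harm than deleting its observations. An adaptive adversary contaminating a positive fraction destroys the Gaussian approximation, and for sparse signals it costs exactly $\bar k$ further observations to first order.

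Our procedures examine exponentially many subsamples, so they establish what is statistically possible and are not meant for large $n$. We do not know in which regimes the same guarantees hold in polynomial time; related sparse problems are believed to have computational gaps, cf.~\cite{BB}. We also leave open the optimal power against an adaptive adversary when $\bar\eta>0$ and $s$ is proportional to $d$.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results}\label{app:aux}

A superscript $\circ$ indicates that a statistic is computed from $X_1,\dots,X_n$ instead of $\tilde X_1,\dots,\tilde X_n$. The three lemmas in this appendix are versions of known results. The first is a Chernoff bound of the type in \cite{GLSS}.

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{ass:dep} hold and fix $T\subseteq[n]$. For $j\in[d]$, let $U_j\in[0,1]$ be a function of $(X_{i,j})_{i\in T}$, and suppose that $\sum_j\E U_j\le a$, where $a>0$. Then, for all $v,\eps>0$,
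\begin{equation*}
\P\Big(\sum_jU_j\geq v\Big)\le\Big(\frac{ea}{v}\Big)^{v/\kappa}\qquad\text{and}\qquad\P\Big(\Big|\sum_j(U_j-\E U_j)\Big|\geq\eps d\Big)\le2e^{-2\eps^2d/\kappa}.
\end{equation*}
\end{lemma}

\begin{proof}
Integrate out the observations in $T$ one at a time, applying Assumption~\ref{ass:dep} at each step. This gives $\E\exp(t\sum_jU_j/\kappa)\le\prod_j(\E e^{tU_j})^{1/\kappa}$ for $t\in\R$. The first bound is trivial for $v\le a$. For $v>a$, use $\E e^{tU_j}\le\exp((e^t-1)\E U_j)$ and Markov's inequality with $t=\log(v/a)$. For the second bound, use Hoeffding's lemma $\E e^{t(U_j-\E U_j)}\le e^{t^2/8}$ with $t=\pm4\eps$.
\end{proof}

The next lemma is an explicit form of a self-normalized deviation bound, cf.~\cite{Shao}.

\begin{lemma}\label{lem:self}
Let Assumption~\ref{ass:mom} hold, fix a non-empty $T\subseteq[n]$, and let $j\in J$. Then $\P(|Z^\circ_{T,j}|\geq x)\le G_{|T|}(x)$ for $x\geq1$, and $\P(p^\circ_{T,j}\le t)\le t$ for $t\geq0$.
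\end{lemma}

\begin{proof}
We may take $\sigma_j=1$. Put $N=|T|$, $A=\sum_{i\in T}X_{i,j}$, $Q=(\sum_{i\in T}X_{i,j}^2)^{1/2}$ and $\omega=b^mx^mN^{1-m/2}$. For all real $y$,
\begin{equation*}
e^{y-y^2/2}\le1+y+|y|^m\qquad\text{and}\qquad e^{-y^2}\le1-y^2+|y|^m.
\end{equation*}
For $y\geq0$ the first inequality follows from $\log(1+y)\geq y-y^2/2$. In all other cases with $|y|\geq1$, the left-hand side is at most one and the right-hand side is at least one. The remaining cases follow from $e^{-u}\le1-u+u^2/2$ for $u\geq0$ and $m\le3$. Hence, for $t>0$,
\begin{equation}\label{eq:mgf}
\E e^{tA-t^2Q^2/2}\le e^{Nt^mb^m}\qquad\text{and}\qquad\E e^{-t^2Q^2}\le e^{-Nt^2+Nt^mb^m}.
\end{equation}
The second bound with $t=x/\sqrt N$ gives $\P(Q^2\le N/2)\le e^{-x^2/2+\omega}$. Markov's inequality gives $\P(Q^2>Ne^{x^2/2})\le e^{-x^2/2}$.

With $Q_l=\sqrt{N/2}\,e^{l/x}$, the remaining values of $Q$ are covered by the intervals $[Q_{l-1},Q_l]$ for $1\le l\le\lceil x^3/4+x\log\sqrt2\rceil\le1.6x^3$. If $Q\in[Q_{l-1},Q_l]$ and $A\geq xQ$, then $t=x/Q_l$ satisfies
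\begin{equation*}
tA-\frac{t^2Q^2}{2}\geq\frac{x^2}2-\frac{x^2}2\Big(1-\frac Q{Q_l}\Big)^2\geq\frac{x^2-1}2 .
\end{equation*}
Since $t\le x\sqrt{2/N}$, \eqref{eq:mgf} bounds the probability of this event by $e^{1/2}e^{-x^2/2+3\omega}$. The same holds for $-A$. Summing proves the first claim, because $3.2e^{1/2}x^3+2\le8x^3$.

For the second claim, let $\bar F(z)=\P(|Z^\circ_{T,j}|\geq z)$. The first claim shows that $p^\circ_{T,j}\geq\bar F(|Z^\circ_{T,j}|)$, and the latter is a valid $p$-value.
\end{proof}

The last lemma is the two-point construction of \cite{CGR}.

\begin{lemma}\label{lem:two}
Let $k/n\to\eta>0$. Let $\mu^1=\mu^0+t\one_B$ for a set $B\subseteq[d]$, and suppose that $t^2\lceil|B|/\lfloor\kappa\rfloor\rceil\le\eta^2$. There is a correlation matrix $\Sigma$ such that $P_l=\Nor_d(\mu^l,\Sigma)$, $l=0,1$, satisfy Assumptions~\ref{ass:mom} and~\ref{ass:dep} and have oblivious contaminations with $|I|\le k$ under which the laws of the observed samples differ by $o(1)$ in total variation.
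\end{lemma}

\begin{proof}
Split $B$ into $\lceil|B|/\lfloor\kappa\rfloor\rceil$ groups of size at most $\kappa$. Give the coordinates within a group the same standard normal noise, and make all other noise independent. The assumptions hold by Remark~\ref{rem:dep}. The Mahalanobis distance between the two means is at most $\eta$, so the total variation distance $\tau$ between $P_0$ and $P_1$ is at most $\eta/2$.

The probability measure $\max(P_0,P_1)/(1+\tau)$ equals $(1-\eps)P_l+\eps Q_l$ for $l=0,1$, with $\eps=\tau/(1+\tau)\le\eta/2$ and suitable distributions $Q_l$. Select each observation independently with probability $\eps$, and replace the selected ones by independent draws from $Q_l$. If more than $k$ are selected, replace none. This exception has probability $o(1)$.
\end{proof}

\section{Proofs for results in Section~\ref{sec:gauss}}\label{app:gauss}

Put $\xi_{T,j}:=\sqrt{|T|}(\bar X_{T,j}-\mu_j)/\sigma_j$. For an admissible pair, let $\lambda=|T|/|S|$ and $a=|S|/n$. Omitting the index $j$, direct calculation gives, whenever $\hat\sigma_S>0$,
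\begin{equation}\label{eq:ident}
\xi_S=\sqrt\lambda\,\xi_T+\sqrt{1-\lambda}\,\xi_{S\setminus T},\qquad
Y_S=\frac{\sqrt a\,\theta+\xi_S}{\hat\sigma_S/\sigma},\qquad
W_{S,T}=\frac{\sqrt{1-\lambda}\,\xi_T-\sqrt\lambda\,\xi_{S\setminus T}}{\hat\sigma_S/\sigma}.
\end{equation}
By Lyapunov's theorem and the weak law of large numbers under uniform integrability,
\begin{equation}\label{eq:clt}
\text{the law of }(\xi^\circ_{T,j},\hat\sigma^\circ_{T,j}/\sigma_j)\text{ converges to }\Nor(0,1)\otimes\delta_1\text{ as }|T|\to\infty,
\end{equation}
uniformly under Assumption~\ref{ass:mom}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By the Arzel\`a--Ascoli theorem, the test functions defining $\dist$ form a totally bounded set in the supremum norm. In Steps 1 and 2 it therefore suffices to treat one test function $f$ at a time.

\textbf{Step 1: uncontaminated subsamples pass the check.} Let $\bar f(y)=\int f(y,w,1)\,d\Phi(w)$ and
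\begin{equation*}
g_j=f(Y^\circ_{S,j},W^\circ_{S,T,j},V^\circ_{S,T,j})-\bar f(Y^\circ_{S,j}).
\end{equation*}
We claim that $\E g_j\to0$ uniformly in $j$, the admissible pair and the distribution. Along any sequence of such choices, pass to a subsequence on which $\lambda$ converges and $\sqrt a\,\theta_j\to\vartheta\in\K$. The sets $T$ and $S\setminus T$ are disjoint and their sizes diverge. By \eqref{eq:ident} and \eqref{eq:clt}, the triple $(Y^\circ_{S,j},W^\circ_{S,T,j},V^\circ_{S,T,j})$ converges in law to $(\vartheta+N_1,N_2,1)$, with $N_1$ and $N_2$ independent standard normal. This proves the claim.

Apply Lemma~\ref{lem:conc} to $(1+g_j)/2$ and take a union bound over at most $3^n$ pairs. Since $d/(\kappa n)\to\infty$, we obtain $\max_S\Delta^\circ(S)\to0$ in probability, uniformly over distributions. Choose $r_n\to0$ such that $\P(\max_S\Delta^\circ(S)>r_n)\to0$ uniformly. Outside this event, $[n]\setminus I\in\mathcal S$. Hence $|\hat S|\geq n-|I|$ and $\Delta(\hat S)\le\eps_n$.

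\textbf{Step 2: the noise in $T$ is independent of everything else.} By \eqref{eq:clt}, Lemma~\ref{lem:conc} and a union bound,
\begin{equation}\label{eq:step2a}
\max_{|T|\geq n-2\bar k}\dist\Big(\Ld(\theta,\xi^\circ_T,\hat\sigma^\circ_T/\sigma),\ \Ld(\theta)\otimes\Nor(0,1)\otimes\delta_1\Big)\to0\quad\text{in probability}.
\end{equation}
Under oblivious contamination more is true. Condition on $I$ and $(\tilde X_i)_{i\in I}$, and fix an admissible pair with $T\cap I=\emptyset$. Conditionally also on $(X_i)_{i\notin T}$, the numbers $\xi_{S\setminus T,j}$ are constants, while the observations in $T$ keep their distribution. Since $f$ is Lipschitz, \eqref{eq:clt} controls the conditional expectation of $f(\theta_j,\xi_{S\setminus T,j},\xi_{T,j},\hat\sigma_{T,j}/\sigma_j)$ uniformly in these constants. Applying Lemma~\ref{lem:conc} conditionally, and then a union bound over the pairs, gives
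\begin{equation}\label{eq:step2b}
\max_{(S,T):\,T\cap I=\emptyset}\dist\Big(\Ld(\theta,\xi_{S\setminus T},\xi_T,\hat\sigma_T/\sigma),\ \Ld(\theta,\xi_{S\setminus T})\otimes\Nor(0,1)\otimes\delta_1\Big)\to0
\end{equation}
in probability.

\textbf{Step 3: passage to a limit.} There are events of probability tending to one on which the conclusions of Step 1 hold and the maxima in Step 2 are bounded by a deterministic null sequence. Choose any sequence of outcomes in these events. It suffices to show that every subsequence has a further subsequence along which the distance in \eqref{eq:gauss} tends to zero.

Let $S=\hat S$, and choose $T$ such that $(S,T)$ is admissible and $T\cap I=\emptyset$. By compactness, we may assume that $\lambda$, $a$ and the joint empirical distribution of all the quantities in \eqref{eq:ident} converge. Keep the names $\lambda$ and $a$ for the limits, and note that $\lambda\geq1-2\bar\eta>0$ and $a\geq1/2$. Let $(\theta,\xi,\zeta,Y,W)$ have the limit law of $\Ld(\theta,\xi_T,\xi_{S\setminus T},Y_S,W_{S,T})$.

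By \eqref{eq:step2a}, $\xi$ is standard normal and independent of $\theta$, and $\Ld(\hat\sigma_T/\sigma)\to\delta_1$. Since $\Delta(S)\to0$, $W$ is standard normal and independent of $Y$, and $\Ld(V_{S,T})\to\delta_1$. Consequently $\Ld(\hat\sigma_S/\sigma)\to\delta_1$. Put $c=\sqrt\lambda$ and $c'=\sqrt{1-\lambda}$. The identities \eqref{eq:ident} now show that $\zeta$ is finite and that
\begin{equation}\label{eq:limit}
W=c'\xi-c\zeta,\qquad Y=\sqrt a\,\theta+e,\qquad\text{where } e:=c\xi+c'\zeta .
\end{equation}
Moreover, $\Ld(\theta,\hat e)$ converges to the law of $(\theta,e)$. It remains to show that $e$ is standard normal and independent of $\theta$. If $\bar\eta=0$, then $\lambda=1$ and $e=\xi$, so we are done.

\textbf{Step 4: identification under oblivious contamination.} The argument is related to the characterization of the normal law in \cite{Kac}. By \eqref{eq:step2b}, $\xi$ is independent of $(\theta,\zeta)$. Let $E=\{|\theta|<\infty\}$, which equals $\{|Y|<\infty\}$ by \eqref{eq:limit}, and put
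\begin{equation*}
\Psi(u,w)=\E\big[\one_E\,e^{iu\sqrt a\,\theta+iw\zeta}\big].
\end{equation*}
For real $u$ and $v$, let $w=uc'-vc$. On $E$ we have $uY+vW=u\sqrt a\,\theta+w\zeta+(uc+vc')\xi$. Also $(uc+vc')^2=u^2+v^2-w^2$. Using first the independence of $\xi$ and then that of $W$,
\begin{equation*}
\Psi(u,w)\,e^{(w^2-u^2-v^2)/2}=\E\big[\one_E\,e^{iuY+ivW}\big]=\E\big[\one_E\,e^{iuY}\big]\,e^{-v^2/2}.
\end{equation*}
Since $c>0$, $w$ ranges over $\R$ as $v$ does. Hence $\Psi(u,w)e^{w^2/2}$ does not depend on $w$, that is,
\begin{equation*}
\Psi(u,w)=\Psi(u,0)\,e^{-w^2/2}.
\end{equation*}
The same calculation with $u=0$ applies to each of the events $\{\theta=\pm\infty\}=\{Y=\pm\infty\}$ in place of $E$. Thus $\zeta$ is standard normal and independent of $\theta$. As $\xi$ is independent of $(\theta,\zeta)$, the same is true of $e=c\xi+c'\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BH}]
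Argue along outcomes and subsequences as in Step 3 above. We may assume in addition that $(n-|I|)/n\to a^*\le a$, $|\hat R_q|/d\to r$ and $|R^*_{q'}|/d\to r^*$. For a standard normal $e$ independent of $\theta$, put
\begin{equation*}
F_a(t)=\P\big(2\Phi(-|\sqrt a\,\theta+e|)\le t\big).
\end{equation*}
This function is continuous in $t\in(0,1]$ and non-decreasing in $a$. By the proof above, $\Ld(\theta,Y_{\hat S})$ converges to the law of $(\theta,\sqrt a\,\theta+e)$. By \eqref{eq:step2a}, the same holds for the oracle statistics with $a^*$ in place of $a$.

The set $\hat R_q$ consists of the $j$ whose $p$-value is at most $q|\hat R_q|/d$. The portmanteau theorem for closed sets gives, for every $\eps>0$,
\begin{equation*}
\limsup|\hat R_q\cap J|/d\le\P\big(\theta=0,\ 2\Phi(-|e|)\le qr+\eps\big)\le qr+\eps .
\end{equation*}
This proves the first claim.

For the second, suppose that $r^*>0$. Then $r^*=F_{a^*}(q'r^*)\le F_a(q'r^*)$. So the fraction of the $p$-values $2\Phi(-|Y_{\hat S,j}|)$ that are at most $t=q'r^*$ has a limit of at least $r^*>t/q$. The Benjamini--Hochberg procedure at level $q$ eventually rejects all of them, whence $r\geq r^*$.
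\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imposs}]
Suppose that calibrated estimators exist.

\textbf{Part (i).} Draw $\mu\sim\Nor_d(0,I_d)$, draw the sample from $\Nor_d(\mu,I_d)$, and observe it unchanged. Fix an integer $K>1/\bar\eta$. Partition $[n]$ into sets $I_1,\dots,I_K$ whose sizes differ by at most one, so that $|I_l|\le\bar k$ for large $n$. Let $I_0=\emptyset$ and $n_l=n-|I_l|$.

Given the data, draw $\mu^{(l)}$ from the posterior distribution based on the observations outside $I_l$. That is,
\begin{equation*}
\mu^{(l)}\sim\Nor_d\big(M_l,(n_l+1)^{-1}I_d\big),\qquad M_l=\frac1{n_l+1}\sum_{i\notin I_l}X_i .
\end{equation*}
The pair $(\mu^{(l)},(X_i)_{i\notin I_l})$ has the same law as $(\mu,(X_i)_{i\notin I_l})$. Given $\mu^{(l)}$, the data are therefore an adaptive contamination of a sample from $\Nor_d(\mu^{(l)},I_d)$.

Let $j$ be uniform on $[d]$ and independent of everything else. Calibration implies that, for each $l=0,\dots,K$,
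\begin{equation*}
\frac{\hat\mu_j-\mu^{(l)}_j}{\hat\tau_j}=A-H\Gamma_l-H\sqrt{\frac n{n_l+1}}\,N_l
\end{equation*}
converges in law to $\Nor(0,1)$. Here $A=(\hat\mu_j-M_{0,j})/\hat\tau_j$, $H=1/(\sqrt n\,\hat\tau_j)$ and $\Gamma_l=\sqrt n(M_{l,j}-M_{0,j})$. The variable $N_l$ is standard normal and independent of $(A,H,\Gamma_1,\dots,\Gamma_K)$.

The case $l=0$ and the symmetry of $N_0$ show that $A$ and $H$ are tight. The $\Gamma_l$ are tight, because $\E\Gamma_l^2=n\{(n_l+1)^{-1}-(n+1)^{-1}\}$. Pass to a joint weak limit along a subsequence, keeping the notation. In the limit $H\geq1/C$. Also $\sum_{l=1}^K\Gamma_l=0$ in the limit, because $\sum_{l=1}^K(n_l+1)(M_l-M_0)=-M_0$ and $(n_l+1)/n\to(K-1)/K$. Taking second moments in the limit laws gives
\begin{equation*}
1=\E A^2+\E H^2\qquad\text{and}\qquad1=\E(A-H\Gamma_l)^2+\frac K{K-1}\E H^2,\quad l=1,\dots,K.
\end{equation*}
Averaging over $l$ and using convexity yields $1\geq\E A^2+\frac K{K-1}\E H^2>1$, a contradiction.

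\textbf{Part (ii).} Suppose that $d/(\kappa n)$ is bounded along a subsequence. For a small constant $\delta>0$, Lemma~\ref{lem:two} applies with $k=\bar k$, $B=[d]$, $\mu^0=0$ and $t=\delta/\sqrt n$. Under $\mu^0$, the fraction of $j$ with $\hat\mu_j\le0$ tends to $1/2$ in probability. By the lemma, this also holds under $\mu^1$. But $\hat\mu_j\le0$ and $\hat\tau_j\le C/\sqrt n$ imply $(\hat\mu_j-t)/\hat\tau_j\le-\delta/C$. Under $\mu^1$, the fraction of $j$ with this last property tends to $\Phi(-\delta/C)<1/2$, a contradiction.
\end{proof}

\section{Proofs for results in Section~\ref{sec:sparse}}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:fdp}]
Let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
|D_v(S,T)\cap J|<v\quad\text{for all }v\in[d]\text{ and all admissible }(S,T)\text{ with }T\cap I=\emptyset .
\end{equation}
We first bound $\P(\mathcal E^c)$. In the adaptive case $D_v(S,T)$ depends only on the observations in $T$, so it equals $D^\circ_v(S,T)$ if $T\cap I=\emptyset$. For a fixed pair, Lemma~\ref{lem:self} gives $\E|D^\circ_v(S,T)\cap J|\le d\pi_v$. By Lemma~\ref{lem:conc},
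\begin{equation}\label{eq:single}
\P\big(|D_v^\circ(S,T)\cap J|\geq v\big)\le\Big(\frac{ed\pi_v}v\Big)^{v/\kappa}=\frac1{2v^29^n}.
\end{equation}
In the oblivious case, condition on $I$ and $(\tilde X_i)_{i\in I}$, and fix a pair with $T\cap I=\emptyset$. Conditionally also on $(X_i)_{i\notin T}$, the weights are constants summing to $d$. Hence the bound \eqref{eq:single} holds conditionally for $D_v(S,T)$. In both cases a union bound gives $\P(\mathcal E^c)\le3^n\sum_v(2v^29^n)^{-1}\le3^{-n}$.

Suppose that $\mathcal E$ occurs and that $R=D_v(S,T)$ was added to $\mathcal R$. Choose $T'$ such that $(S,T')$ is admissible and $T'\cap I=\emptyset$. Then
\begin{equation*}
|R\cap J|\le|D_v(S,T')\cap J|+|R\setminus D_v(S,T')|<v+|R\setminus D_v(S,T')|\le q|R|.\qedhere
\end{equation*}
\end{proof}

The next lemma shows that no choice of subsample can hide more than a small fraction of the signals.

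\begin{lemma}\label{lem:power}
Let Assumptions~\ref{ass:mom}, \ref{ass:dep}, \ref{ass:asy} and~\ref{ass:sparse} hold, with $sL/(\kappa n)\to\infty$. Suppose that exactly $s$ means are non-zero, each with $|\mu_j|\geq\rho\sigma_j$. Fix $\eps,c\in(0,1)$. With probability tending to one, every $T\subseteq[n]$ with $|T|\geq cn$ satisfies
\begin{equation*}
\Big|\Big\{j\notin J:\ \log\frac1{p^\circ_{T,j}}<(1-\eps)\frac{|T|\rho^2}2\Big\}\Big|\le\eps s .
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\sigma_j=1$ and $\mu_j\geq\rho$ for $j\notin J$. Let $M=(n/L)^{1/m}$. Write $X_{i,j}-\mu_j=y_{i,j}+z_{i,j}$, where $y_{i,j}=(X_{i,j}-\mu_j)\one\{|X_{i,j}-\mu_j|\le M\}$. Since $L=o(n)$ and $m>2$,
\begin{equation*}
M\rho\to0,\qquad|\E y_{i,j}|\le\E|z_{i,j}|\le b^mM^{1-m}=o(\rho),\qquad\E z_{i,j}^2\le b^mM^{2-m}=o(1).
\end{equation*}
Fix $\delta\in(0,1/4)$. Call $j\notin J$ \emph{irregular} if $\sum_{i=1}^n|z_{i,j}|>\delta cn\rho$ or $\sum_{i=1}^nz_{i,j}^2>\delta cn$. This does not depend on $T$, and it has probability $o(1)$ by Markov's inequality. So, with probability tending to one, at most $\eps s/2$ coordinates are irregular.

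Fix $T$ with $N=|T|\geq cn$. Call $j\notin J$ \emph{bad for $T$} if $\sum_{i\in T}y_{i,j}<-\delta N\rho$ or $\sum_{i\in T}y_{i,j}^2>(1+\delta)N$. We have $\E y_{i,j}^2\le1$ and $\E y_{i,j}^4\le M^2$. For large $n$, Bernstein's inequality bounds the probability of being bad by
\begin{equation*}
e^{-\delta^2N\rho^2/9}+e^{-\delta^2N/(3M^2)}\le2e^{-c'L},\qquad c':=\frac{2c\delta^2}{9\gamma}.
\end{equation*}
By Lemma~\ref{lem:conc}, the probability that some $T$ has at least $\eps s/2$ bad coordinates is at most
\begin{equation*}
2^n\big(4e^{1-c'L}/\eps\big)^{\eps s/(2\kappa)}.
\end{equation*}
This tends to zero, because $L\to\infty$ and $sL/(\kappa n)\to\infty$.

If $j\notin J$ is neither irregular nor bad for $T$, then $\bar X^\circ_{T,j}\geq(1-2\delta)\rho$ and $(\hat\sigma^\circ_{T,j})^2\le1+2\delta$. Therefore
\begin{equation*}
Z^\circ_{T,j}=\frac{\sqrt N\,\bar X^\circ_{T,j}}{\{(\bar X^\circ_{T,j})^2+(\hat\sigma^\circ_{T,j})^2\}^{1/2}}\geq x:=\frac{\sqrt N(1-2\delta)\rho}{(\rho^2+1+2\delta)^{1/2}}.
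\end{equation*}
Uniformly in $T$, we have $x\to\infty$ and $x^2/N\to0$. By \eqref{eq:pval}, $\log(1/p^\circ_{T,j})\geq(1-o(1))x^2/2$. Choosing $\delta$ small enough completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(i)]
The bound on the FDR follows from Theorem~\ref{thm:fdp}. For the power, note that $s\to\infty$, because $sL/n\to\infty$ and $L=o(n)$. Fix $\eps\in(0,q/7)$ so small that $(1-\eps)\gamma^*>\gamma$, and let $v=\lceil\eps s\rceil$. Since $\log v\le\log d=o(n)$,
\begin{equation}\label{eq:logpi}
\log(1/\pi_v)=L+O(1)+O(\kappa n/s)=(1+o(1))L .
\end{equation}
Choose $S\subseteq[n]\setminus I$ with $|S|=n-k$. Every admissible pair $(S,T)$ then has $|T|=n-k-\bar k$. We show that, with probability tending to one,
\begin{equation}\label{eq:many}
|D_v(S,T)\setminus J|\geq(1-2\eps)s\quad\text{for all }T\text{ such that }(S,T)\text{ is admissible}.
\end{equation}

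\textbf{Case 1: adaptive contamination.} By Lemma~\ref{lem:power}, for each $T$ all but $\eps s$ of the signals satisfy
\begin{equation}\label{eq:pT}
\log\frac1{p_{T,j}}\geq\Big((1-\eps)\frac{1-\eta-\bar\eta}\gamma-o(1)\Big)L .
\end{equation}
The coefficient of $L$ has a limit greater than one, so \eqref{eq:many} follows from \eqref{eq:logpi}.

\textbf{Case 2: oblivious contamination.} We first bound the normalization of the weights. Fix a set of $\bar k$ observations, and let $u^\circ_j$ be computed from it as in \eqref{eq:weights}. Lemma~\ref{lem:self} gives $\E u_j^\circ\le1+\log(d/v)$ for $j\in J$. Apply Lemma~\ref{lem:conc} to $U_j=vu^\circ_j/d$, $j\in J$, with $a=v(1+\log(d/v))$. This gives
\begin{equation*}
\P\Big(\sum_{j\in J}U_j\geq e^2a\Big)\le e^{-e^2a/\kappa}.
\end{equation*}
As $a$ is of order $sL$, a union bound over at most $2^n$ sets applies. The signals contribute at most $sd/v$ to $\sum_lu_l$. Hence, with probability tending to one, $\sum_lu_l=O(dL)$ and so $\log w_j\geq\log u_j-o(L)$, simultaneously for all $T$ and $j$.

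Next, for each $T$ all but $\eps s$ of the signals satisfy
\begin{equation*}
\log u_j\geq\Big(\min\Big\{(1-\eps)\frac{\bar\eta}\gamma,\,1\Big\}-o(1)\Big)L .
\end{equation*}
This is trivial if $\bar\eta=0$, and otherwise follows from Lemma~\ref{lem:power} applied to $S\setminus T$. The bound \eqref{eq:pT} holds as before. Adding the two, all but $2\eps s$ of the signals satisfy
\begin{equation*}
\log\frac{w_j}{p_{T,j}}\geq\Big(\min\Big\{(1-\eps)\frac{1-\eta}\gamma,\ 1+(1-\eps)\frac{1-\eta-\bar\eta}\gamma\Big\}-o(1)\Big)L .
\end{equation*}
The minimum exceeds one, so \eqref{eq:many} again follows from \eqref{eq:logpi}.

In both cases, suppose that \eqref{eq:event} and \eqref{eq:many} hold. For all admissible $(S,T)$ and $(S,T')$, and for large $n$,
\begin{equation*}
v+|D_v(S,T)\setminus D_v(S,T')|\le2v+2\eps s\le4\eps s+2\le q(1-2\eps)s\le q|D_v(S,T)|.
\end{equation*}
Thus $D_v(S,T)\in\mathcal R$, and $|\hat R|\geq(1-2\eps)s$. Since $\FDP(\hat R)\le q$ on the event \eqref{eq:event}, we get $|\hat R\setminus J|\geq(1-q)(1-2\eps)s$. Letting $\eps\to0$ gives $\liminf\Pow(\hat R)\geq1-q$. The statement for $q\to0$ follows by a diagonal argument.
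\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(ii)]
Take $s$ disjoint blocks of $D=\lfloor d/s\rfloor$ coordinates. Let the random set $A$ contain one uniformly chosen coordinate from each block, independently across blocks.

Consider first adaptive contamination. Partition $[n]$ into $T$, $I_0$ and $I_1$, with $|I_0|=\bar k$ and $|I_1|=k$. Generate the data as follows, using independent noise in each step.
\begin{enumerate}
\item Draw the observations in $T$ from $\Nor_d(\rho\one_A,I_d)$.
\item Draw $A'$ from the posterior distribution of $A$ given these observations.
\item Draw the observations in $I_0$ from $\Nor_d(\rho\one_A,I_d)$, and those in $I_1$ from $\Nor_d(\rho\one_{A'},I_d)$.
\end{enumerate}
Given $A$, the data are a sample from $\Nor_d(\rho\one_A,I_d)$ that is contaminated on $I_1$. The joint law of $A'$ and the observations in $T$ equals that of $A$ and these observations. Given $A'$, the same data are therefore a sample from $\Nor_d(\rho\one_{A'},I_d)$ that is contaminated on $I_0$.

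For oblivious contamination, take $I_0=\emptyset$, $|I_1|=k$ and $T=[n]\setminus I_1$. Keep steps 1 and 2, and set the observations in $I_1$ to zero. Given $A$, and also given $A'$, the data are then an oblivious contamination on $I_1$ of the respective Gaussian sample. In both models $|T|/n\to\gamma^*$.

Let $\FDP_A$ and $\FDP_{A'}$ be the false discovery proportions of $\hat R$ when the signal set is $A$ and $A'$, respectively. Put $y=|\hat R\cap A|\le s$ and $x=|\hat R\cap A\cap A'|\le y$. If $y>0$, then
\begin{equation*}
\FDP_A+\FDP_{A'}\geq1-\frac x{|\hat R|}\geq\frac{y-x}y\geq\frac{y-x}s .
\end{equation*}
The inequ $y/s\le\FDP_A+\FDP_{A'}+x/s$ thus holds, and it is trivial for $y=0$. Taking expectations gives
\begin{equation*}
\Pow(\hat R)\le2\,\FDR(\hat R)+\E|A\cap A'|/s .
\end{equation*}
The last term is the expected posterior probability of the true coordinate within one block. Let $\vartheta=\sqrt{|T|}\,\rho$. With independent standard normal $N_1,\dots,N_D$, this posterior probability has the law of
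\begin{equation*}
\frac{e^{\vartheta(\vartheta+N_1)}}{e^{\vartheta(\vartheta+N_1)}+\sum_{l=2}^De^{\vartheta N_l}}\le\min\Big\{1,\ \exp\Big(\vartheta\big(\vartheta+N_1-\max_{2\le l\le D}N_l\big)\Big)\Big\}.
\end{equation*}
We have $\vartheta^2/(2L)\to\gamma^*/\gamma\in(0,1)$, whereas $\max_{2\le l\le D}N_l/\sqrt{2L}\to1$ in probability. So the right-hand side tends to zero in probability, and hence in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(iii)]
Pass to a subsequence on which $sL\le C\kappa n$. Choose $B\subseteq A\subseteq[d]$ with $|A|=s$ and $|B|=\lceil\delta s\rceil$, where $\delta\in(0,1)$ is a constant. Since $\lfloor\kappa\rfloor\geq\kappa/2$,
\begin{equation*}
\rho^2\Big\lceil\frac{|B|}{\lfloor\kappa\rfloor}\Big\rceil\le\rho^2\Big(\frac{2\delta s}\kappa+2\Big)\le\frac{4C\delta}\gamma+o(1).
\end{equation*}
For small $\delta$, Lemma~\ref{lem:two} therefore applies to $\mu^0=\rho\one_{A\setminus B}$ and $\mu^1=\rho\one_A$. The contaminations it provides are allowed in both models.

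Suppose that $\FDR(\hat R)\to0$ and $\Pow(\hat R)\to1$. Under $\mu^1$, the symmetric difference of $\hat R$ and $A$ then has size $o_\P(s)$. By Lemma~\ref{lem:two}, this also holds under $\mu^0$. But under $\mu^0$ every coordinate in $B$ is null, so $\FDP(\hat R)\geq\delta-o_\P(1)$. This contradicts $\FDR(\hat R)\to0$.
\end{proof}

\end{document}
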